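# Pricing Multiple Products with Log-Concave Random Utility Models: When Profit Is Concave in Market Shares, and Implications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the concavity of profit in market shares extends beyond the logit models. For any number of products with independent log-concave valuations and a no-purchase utility of zero, we prove that total profit is strictly concave wherever at most half of the customers buy. The bound becomes $1/(2\kappa)$ if price sensitivities differ by a factor of $\kappa$. For two products with equal sensitivities, the exact bound is $7/8$. Under a related bound on the purchase rate, the first-order conditions identify the optimal prices, and a price equilibrium exists for every assignment of products to firms. For every positive, jointly log-concave taste density, with no restriction on correlation, sensitivities or shares, we prove that prices are concave in the logarithms of the shares and that single-product firms have a Cournot equilibrium. Finally, with at least three products and i.i.d. shocks having a positive log-concave density, only the logit model has concave profit at all shares and all sensitivities.

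**Keywords:** *Multi-Product Pricing, Consumer Choice, Log-Concavity, Probit Model, Price Competition, Quantity Competition*

## 1 Introduction and Literature Review

Li and Huh (2011) showed that profit under the Multinomial Logit (MNL) and Nested Logit models is concave in market shares, even when price sensitivity differs across products or nests. They went on to derive optimal prices, oligopoly equilibria and the structure of dynamic policies. Their analysis rests on a closed-form inverse demand function, which few random utility models have. This paper asks which of their conclusions survive when nothing is known about the taste distribution except its shape.

**Log-Concave Choice Models.** A customer obtains utility $\varepsilon_i-b_ip_i$ from product $i$ and zero from not purchasing. We call the model *log-concave* if $\varepsilon$ has a positive log-concave density. This class contains the MNL model, the probit model with any nonsingular covariance matrix, and the logit model with normal random coefficients on non-price attributes.

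We call the model *independent* if, in addition, the $\varepsilon_i$ are independent. Their distributions may differ in location, scale and shape. Independent valuations are standard in oligopoly theory (Perloff and Salop, 1985; Quint, 2014) and in algorithmic pricing (Chawla et al., 2007). The MNL model is not independent in this sense, because its no-purchase shock enters every $\varepsilon_i$.

**Profit Maximization Objective.** Logit profit is not concave in prices (Hanson and Martin, 1996). Song and Xue (2007) and Dong et al. (2009) proved concavity in shares for a common price sensitivity. After Li and Huh (2011), tractability was extended to product-specific sensitivities within nests (Gallego and Wang, 2014), to attraction models (Keller et al., 2014), and to generalized extreme value models with a common sensitivity (Zhang et al., 2018). Each of these results uses the algebraic form of demand. Concavity fails for finite mixtures of logits (Li et al., 2019), where pricing on a grid is NP-hard (Zhu et al., 2026). For independent valuations, pricing is NP-hard in general (Chen et al., 2014) and has an approximation scheme under monotone hazard rates (Cai and Daskalakis, 2011).

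Our main result (Theorem 2) needs no formula for demand. In every independent model, profit is strictly concave on the set where the total share is at most $\min_i b_i/(2\max_i b_i)$. This set depends on neither the distributions nor the number of products.

Some restrictions are unavoidable. For two products with equal sensitivities, concavity always holds up to a total share of $7/8$ and can fail just beyond it (Theorem 3). With correlated normal tastes it can fail at arbitrarily small shares (Proposition 1). Among i.i.d. log-concave models with at least three products, the unrestricted concavity found by Li and Huh characterizes the logit model (Theorem 4).

**Monopoly and Oligopoly Solutions.** Caplin and Nalebuff (1991) used the theorem of Prékopa (1973) to prove that single-product firms facing log-concave tastes have a price equilibrium. We prove the counterpart for quantity competition in every log-concave model (Theorem 6). The existence results we know concern homogeneous goods (Novshek, 1985), use particular demand forms (Li and Huh, 2011; Armstrong and Vickers, 2018), or assume the required curvature of inverse demand.

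For price competition among multi-product firms, existence is known for demand with an aggregative structure (Nocke and Schutz, 2018; Garrido, 2024). We prove it for independent models and arbitrary ownership, under a bound on the purchase rate (Theorem 7). The same bound makes the monopolist's stationary point unique (Theorem 5). Aksoy-Pierson et al. (2013) use a share bound in a similar way for single-product firms under mixed logit demand. Our price comparisons use a monotonicity property of the kind established by Quint (2014), together with the argument of Vives (1985).

**Applications of the Concavity Result.** Under the corresponding share bounds, the inventory results of Li and Huh carry over to independent models, and each stage of their dynamic pricing problem is solved by its first-order conditions.

Section 2 contains the analysis, Section 3 the applications, and Section 4 the conclusions. Proofs omitted from the text are in the appendix.

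## 2 Analysis: Log-Concave Models

There are $n$ products, with price sensitivities $b_i>0$ and unit costs $c_i$. Write

$$z_i=b_ip_i,\qquad \beta_i=\frac1{b_i},\qquad \kappa=\frac{\max_i b_i}{\min_i b_i},\qquad \delta=\frac1{2\kappa}.$$

When every $b_i=1$, the variable $\varepsilon_i$ is a willingness to pay and $\delta=1/2$. Even then the products may have very different elasticities, because the spreads of the $\varepsilon_i$ are unrestricted.

Let $D_i(z)$ be the probability that product $i$ is chosen. Market share vectors lie in $\Delta=\{q>0:\sum_iq_i<1\}$, and $q_0=1-\sum_iq_i$ is the no-purchase share. Let $H=-\partial D/\partial z$.

**Lemma 1.** *In a log-concave model, each $D_i$ is log-concave, and $D$ is a $C^1$ diffeomorphism from $\mathbb R^n$ onto $\Delta$. The matrix $H$ is symmetric, with nonpositive off-diagonal entries and positive row sums. Hence $H$ is positive definite and $H^{-1}$ has nonnegative entries. The same holds for the shares of any set $S$ of products, with the principal submatrix $H_S$, when the other prices are fixed.*

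Let $z(q)$ be the inverse of $D$ and $p_i(q)=\beta_iz_i(q)$. Total revenue and total profit are

$$R(q)=\sum_iq_ip_i(q),\qquad \Gamma(q)=R(q)-\sum_ic_iq_i .$$

We write $R_S$ and $\Gamma_S$ for the corresponding sums over $i\in S$.

### 2.1 Concavity of Total Profit

The following bound replaces the closed-form inverse demand. Its last step is the one used to analyze Newton's method for convex maps whose Jacobians have nonnegative inverses (Ortega and Rheinboldt, 1970).

**Theorem 1.** *In a log-concave model, for all $q,q'\in\Delta$ and with $H$ evaluated at $z(q)$,*

$$z_i(q')\le z_i(q)-\sum_j(H^{-1})_{ij}\,q_j\log\frac{q'_j}{q_j}.\tag{1}$$

*Consequently, each $p_i$ is jointly concave in $(\log q_1,\dots,\log q_n)$, and $q_ip_i(q)$ is strictly concave in $q_i$.*

*Proof.* Let $z=z(q)$ and $z'=z(q')$. Concavity of $\log D_j$ gives

$$q_j\log(q'_j/q_j)\le-[H(z'-z)]_j\quad\text{for every } j.$$

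Multiplying by the nonnegative matrix $H^{-1}$ gives (1). The right side of (1) is affine in $\log q'$ and is exact at $q'=q$. Thus $z_i$ is a minimum of affine functions of $\log q'$, and is concave.

The marginal revenue of product $i$ is $p_i+\partial p_i/\partial\log q_i$. The first term strictly decreases in $q_i$, and the second does not increase. □

The same proof gives (1) for a set $S$ with the other prices fixed. In an independent model, let $f_i$ and $F_i$ be the density and distribution function of $\varepsilon_i$.

**Theorem 2.** *In an independent log-concave model, $R$ and $\Gamma$ are strictly concave on*

$$\Big\{q\in\Delta:\ \sum_iq_i\le\delta\Big\}.$$

*More generally, fix the prices outside a set $S$ and let $\Phi=\prod_{j\notin S}F_j(z_j)$. Then $R_S$ and $\Gamma_S$ are strictly concave in $q_S$ on $\{q_S>0:\sum_{i\in S}q_i\le\delta\Phi\}$.*

*Proof.* It suffices to treat $R_S$. We first describe $H$ at an arbitrary price vector. For $x\ge0$, define

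$$\lambda_i(x)=\frac{f_i(z_i+x)}{F_i(z_i+x)},\qquad \Pi(x)=\prod_{j=1}^nF_j(z_j+x),\qquad K_{ij}=\int_0^\infty\lambda_i\lambda_j\Pi\,dx .$$

Since $F_i$ is log-concave, $\lambda_i$ is nonincreasing. It is also positive and tends to zero. We have $q_0=\Pi(0)$ and $q_i=\int_0^\infty\lambda_i\Pi\,dx$.

Differentiation gives $H_{ij}=-K_{ij}$ for $i\ne j$, and shows that row $i$ of $H$ sums to $q_0\lambda_i(0)$. Therefore

$$H=\operatorname{diag}(d)-K,\qquad d_i=q_0\lambda_i(0)+\sum_{j=1}^nK_{ij}.\tag{2}$$

The matrix $K$ is a Gram matrix with positive entries.

From now on, indices range over $S$. Let $Q=\sum_iq_i$ and $m=H_S^{-1}q_S>0$. The row sums of $H_S$ are at least those of $H$. Summing the equations $H_Sm=q_S$ therefore gives

$$q_0\sum_j\lambda_j(0)m_j\le Q,\tag{3}$$

with equality when $S$ contains all products. By (2), (3) and the monotonicity of $\lambda_j$,

$$d_im_i-q_i=\int_0^\infty\lambda_i\Pi\sum_j\lambda_jm_j\,dx<\frac{Q}{q_0}\,q_i .\tag{4}$$

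Let $E=H_S^{-1}-\operatorname{diag}(1/d_i)$. This matrix is positive semidefinite, because $H_S\preceq\operatorname{diag}(d_i)$. Its entries are nonnegative, because $E=\operatorname{diag}(1/d_i)K_SH_S^{-1}$.

Now suppose $Q\le\delta\Phi$. A customer with negative utility for every product outside $S$ either buys from $S$ or buys nothing, so $q_0\ge\Phi-Q$. Hence $Q/q_0\le\delta/(1-\delta)=1/(2\kappa-1)$, and (4) gives

$$(Eq_S)_i=m_i-\frac{q_i}{d_i}<\frac{q_i}{(2\kappa-1)d_i}.\tag{5}$$

Take any $y\ne0$ and consider the line $q'_i=q_i(1+ty_i)$. By (1), the revenue on this line is at most

$$U(t)=\sum_i\beta_iq_i(1+ty_i)\Big[z_i-\sum_j(H_S^{-1})_{ij}\,q_j\log(1+ty_j)\Big],$$

with equality at $t=0$. Writing $e_{ij}=q_iq_jE_{ij}$, we obtain

$$U''(0)=-\sum_i\frac{\beta_iq_i^2y_i^2}{d_i}+\sum_{i,j}e_{ij}\beta_i(y_j^2-2y_iy_j).$$

Add the nonnegative quantity $2\beta_{\min}\sum_{i,j}e_{ij}y_iy_j$ to the second sum, and use $-2y_iy_j\le y_i^2+y_j^2$. The second sum is then at most

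$$\sum_{i,j}e_{ij}\big[\beta_iy_j^2+(\beta_i-\beta_{\min})(y_i^2+y_j^2)\big]=\sum_{i,j}e_{ij}\,y_i^2\,(\beta_i+2\beta_j-2\beta_{\min}).$$

The last factor is at most $(2\kappa-1)\beta_i$. Since $\sum_je_{ij}=q_i(Eq_S)_i$, inequality (5) gives $U''(0)<0$.

Finally, suppose that $R_S$ is not strictly above its chord in the interior of some segment in the region. Then $R_S$ minus the chord attains its minimum at an interior point of the segment. The majorant $U$ built at that point, minus the chord, also has a local minimum there. This contradicts $U''(0)<0$. □

We make two remarks. First, by Lemma 3 in the appendix, weak concavity of $R$ on the same set extends to independent log-concave densities that are not everywhere positive, such as uniform and exponential densities.

Second, each product may be replaced by a logit nest. Let product $j$ of nest $k$ have utility $a_{jk}+\zeta_k+\tau_k\xi_{jk}-b_kp_{jk}$, where $\tau_k>0$, the $\zeta_k$ are log-concave, the $\xi_{jk}$ are standard Gumbel, and all shocks are independent. The nest shares $Q_k$ then follow an independent model, and

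$$b_kp_{jk}=a_{jk}+z_k(Q_1,Q_2,\dots)-\tau_k\log(q_{jk}/Q_k).$$

Since $-q_{jk}\log(q_{jk}/Q_k)$ is concave, revenue is concave wherever $\sum_kQ_k\le\delta$.

We next examine the hypotheses of Theorem 2. A bound on the total share is needed, and for two products we can identify it exactly.

**Theorem 3.** *In every independent log-concave model with $n=2$ and $b_1=b_2$, the function $R$ is concave on $\{q\in\Delta:q_1+q_2\le7/8\}$. The statement is false if $7/8$ is replaced by any larger number.*

Without independence, no bound on the total share suffices.

**Proposition 1.** *For every $s>0$, there is a three-product probit model with a nonsingular covariance matrix and all $b_i=1$ in which $R$ is not concave on $\{q\in\Delta:\sum_iq_i\le s\}$.*

The logit model needs no bound on shares or sensitivities. Among i.i.d. models, it is alone in this respect.

**Theorem 4.** *Let $n\ge3$ and $\varepsilon_i=a_i+\xi_i-\xi_0$, where $\xi_0,\dots,\xi_n$ are i.i.d. with a positive log-concave density. Then $R$ is concave on $\Delta$ for every choice of $b_1,\dots,b_n>0$ if and only if the $\xi_i$ have a Gumbel distribution.*

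*Proof.* Sufficiency is the MNL case of Theorem 1 of Li and Huh (2011). For necessity, set $a=0$, which changes $R$ only by a linear term. Letting $b_j\to\infty$ for $j\ne1$ shows that $q_1z_1(q)$ is concave. Hence $z_1$ is concave along every segment on which share moves between products 2 and 3 while all other shares stay fixed.

Exchanging the roles of $\xi_0$ and $\xi_1$ shows that swapping $q_0$ and $q_1$ changes the sign of $z_1$. So $z_1$ is also convex along these segments, and is therefore affine. It is unchanged when $q_2$ and $q_3$ are swapped, so it is constant along them. The same holds for every $z_k$ with $k\ge4$.

Thus, at every $z$, some nonzero direction in $(z_2,z_3)$ alone leaves $q_0$ and $q_1$ unchanged to first order. With $w_{ij}=\partial q_i/\partial z_j$, this says

$$w_{02}w_{13}=w_{03}w_{12}.$$

Let $\Psi$ be the distribution function of $\xi_0$, let $\ell=\Psi'/\Psi$, and put $z_0=0$. For $i\ne j$,

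$$w_{ij}=\int_{\mathbb R}\ell(x+z_i)\,\ell(x+z_j)\prod_{k=0}^n\Psi(x+z_k)\,dx .$$

Take $z_2=0$ and $z_1=z_3=t$. The identity becomes the equality case of the Cauchy–Schwarz inequality for $\ell(\cdot)$ and $\ell(\cdot+t)$. These functions are therefore proportional for every $t$, and continuity gives $\ell(x)=Ae^{-rx}$. Since $-\log\Psi(x)=\int_x^\infty\ell$ is finite, $r>0$ and $\Psi$ is Gumbel. □

### 2.2 Maximization of Total Profit

To use Theorem 2 for unconstrained pricing, we must show that all candidate solutions lie in the region of concavity. Let $\eta_i=H_{ii}/q_i$, so that $b_i\eta_i=-\partial\log q_i/\partial p_i$. Call $\underline p$ a *floor* if

$$b_i(\underline p_i-c_i)\,\eta_i(\underline p)\le1\quad\text{for all }i.$$

The cost vector is a floor. So is any price equilibrium among single-product firms.

**Condition L.** There is a floor $\underline p$ at which the total share is at most $\delta$.

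For example, with equal sensitivities, Condition L holds if at least half of the customers would buy nothing in a price equilibrium among single-product firms. Let $h_i=f_i/(1-F_i)$ be the hazard rate, which is positive, continuous and nondecreasing.

**Lemma 2.** *In an independent log-concave model:*

*(a) $h_i(z_i)\le\eta_i\le h_i(z_i)/q_0$, and withdrawing another product does not increase $\eta_i$.*

*(b) Let $\underline p$ be a floor. If, for each $i$, either $p_i\ge\underline p_i$ or $b_i(p_i-c_i)\eta_i(p)\ge1$, then $p\ge\underline p$.*

*(c) If $\Gamma_S$ is stationary with respect to $p_S$ at $p$, then $1\le b_i(p_i-c_i)\eta_i(p)\le\kappa/q_0$ for all $i\in S$.*

**Theorem 5.** *Consider an independent log-concave model satisfying Condition L. Fix a set $S$ and prices $p_j\ge\underline p_j$ for $j\notin S$. Then $\Gamma_S$ has exactly one stationary point in $\mathbb R^S$. It is the global maximizer, and it satisfies $p_S\ge\underline p_S$.*

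*In particular, the monopolist's unconstrained optimum is the solution of the strictly concave program $\max\{\Gamma(q):q\in\Delta,\ \sum_iq_i\le\delta\}$.*

*Proof.* We first show that a maximizer exists. Raising all below-cost prices in $S$ to cost does not reduce $\Gamma_S$. Log-concave tails decay at least exponentially, so $\Gamma_S$ extends continuously to $\prod_{i\in S}[c_i,\infty]$ and attains its maximum there.

No maximizer has $p_i=\infty$. Otherwise, offering product $i$ at a positive margin above all finite margins in $S$ would strictly raise profit. Hence a finite global maximizer exists, and it is stationary.

By Lemma 2(b) and (c), every stationary point satisfies $p\ge\underline p$, and hence $q_0\ge1-\delta$. At such a point,

$$\sum_{i\in S}q_i\le1-\prod_{i\in S}F_i(z_i)=1-\frac{q_0}{\Phi}\le1-\frac{1-\delta}{\Phi}\le\delta\Phi .$$

The last inequality is equivalent to $(1-\Phi)(1-\delta-\delta\Phi)\ge0$, which holds because $\delta\le1/2$. By Lemma 1, stationarity in prices is equivalent to stationarity in shares. By Theorem 2, there is at most one stationary point in this region. □

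### 2.3 Comparison to the Oligopoly Equilibrium

#### Quantity Competition

Each product is sold by its own firm. Firm $i$ chooses $q_i$ from $(0,\,1-\sum_{j\ne i}q_j)$, the set of positive quantities for which market-clearing prices exist. It may also stay out and earn zero.

**Theorem 6.** *In every log-concave model, for any price sensitivities and unit costs, quantity competition among single-product firms has a pure-strategy equilibrium in which all firms earn positive profit.*

*Proof.* Let $2\alpha$ be the no-purchase share at $p=c$. Since $q_0\le\Pr(\varepsilon_j\le z_j)$, all prices are bounded below on $\{q_0\ge\alpha/2\}$. On that set, $p_i<c_i+1$ forces $q_i$ to exceed a positive constant. Hence there is an $s\in(0,\alpha/2)$ such that, for every $i$,

$$q_0\ge\alpha/2\ \text{ and }\ q_i\le s\quad\Longrightarrow\quad p_i\ge c_i+1.\tag{6}$$

Also, $q_i\le\Pr(\varepsilon_i\ge z_i)$ and exponential tails give $z_i\le C(1+\log(1/q_i))$ for a constant $C$. We can therefore choose $0<r<\min\{s,(1-\alpha)/n\}$ so that a firm with share $r$ always earns less than $s$.

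Let $X=\{q:\ q_i\ge r\text{ for all }i,\ q_0\ge\alpha\}$. We use Theorem 1 of Rosen (1965): if the joint strategy set is compact and convex, and each payoff is continuous and concave in the player's own variable, then some point admits no profitable unilateral move within the set. By our Theorem 1, there is such a point $\hat q\in X$.

Suppose $\hat q_0=\alpha$. Then some firm has $p_i<c_i$, and (6) gives $\hat q_i>s>r$. Its marginal profit is negative, so it gains from a small reduction in quantity. This is a contradiction, so $\hat q_0>\alpha$.

Suppose $\hat q_i=r$. Raising $q_i$ to $s$ keeps $q_0\ge\alpha/2$ and earns at least $s$ by (6). By concavity, an arbitrarily small increase is then profitable, which is again a contradiction.

Thus $\hat q$ is interior to $X$. By concavity, each $\hat q_i$ is optimal over the firm's whole interval. The first-order condition reads

$$b_i(\hat p_i-c_i)=\hat q_i(H^{-1})_{ii}>0,\tag{7}$$

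so every firm earns positive profit. □

#### Price Competition

Now let the products be partitioned arbitrarily among firms, each of which sets the prices of its own products.

**Theorem 7.** *Consider an independent log-concave model satisfying Condition L. For every assignment of products to firms, price competition has a pure-strategy equilibrium. The equilibria are exactly the solutions of the firms' first-order conditions.*

*Proof.* By Theorem 5, each firm has a unique best response to rival prices that are at least $\underline p$. At that response $q_0\ge1/2$, and Lemma 2(a) and (c) give

$$\underline p_i\le p_i\le\bar p_i:=c_i+\frac{2\kappa}{b_ih_i(b_i\underline p_i)} .$$

The joint best response maps the box $[\underline p,\bar p]$ into itself. It has a closed graph, so it is continuous. Brouwer's theorem gives an equilibrium.

Every equilibrium satisfies the first-order conditions. Conversely, any solution of those conditions satisfies $p\ge\underline p$ by Lemma 2. By Theorem 5, each firm is then at its global best response. □

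Condition L can sometimes be verified from the observed purchase rate alone.

**Corollary 1.** *Consider an independent log-concave model with equal price sensitivities. Suppose that $p$ solves the first-order conditions for some assignment of products to firms, and that the total share at $p$ is at most $1/5$. Then Condition L holds, so $p$ is an equilibrium. If there is one firm, $p$ is its unique global optimum.*

#### Comparison of Outcomes

The following comparison needs no bound on shares.

**Corollary 2.** *In an independent log-concave model, let $\tilde p$ be a price equilibrium among single-product firms. Then $p\ge\tilde p$ whenever $p$ is a monopoly optimum, a price equilibrium under any ownership, or the price vector of an equilibrium from Theorem 6.*

*Proof.* The vector $\tilde p$ is a floor. In the first two cases, apply Lemma 2(b) and (c). In the third, (7) and $(H^{-1})_{ii}\ge1/H_{ii}$ give $b_i(p_i-c_i)\eta_i\ge1$, so Lemma 2(b) applies. □

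## 3 Applications

### 3.1 Joint Inventory-Pricing Control

Li and Huh (2011, Theorem 5) prove that an $(s,S)$ policy is optimal for the common component in their make-to-assemble system. They note that the choice model enters the proof only through the concavity of $R$. Their conclusion therefore holds for every independent log-concave model when the share vector is chosen from a compact convex subset of $\{q\in\Delta:\sum_iq_i\le\delta\}$.

### 3.2 Dynamic Pricing with Non-Replenishable Inventory

In each period of a finite horizon, one customer arrives with probability $\pi>0$. Unsold units have no value. Let $V^t(x)$ be the optimal revenue from period $t$ onward with inventory vector $x$, and let $\Delta_iV^t(x)=V^t(x)-V^t(x-\mathbf e_i)$. Only products in stock are offered, so

$$V^t(x)=V^{t+1}(x)+\pi\max_p\sum_{i:\,x_i>0}q_i(p)\big(p_i-\Delta_iV^{t+1}(x)\big).$$

**Corollary 3.** *Suppose that an independent log-concave model satisfies Condition L with zero costs. Then, in every period and every state $x\ne0$, the optimal prices are the unique solution of the first-order conditions.*

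*Proof.* The marginal values are nonnegative, since an extra unit can be withheld by an arbitrarily high price. Raising costs preserves a floor. Withdrawing products preserves it by Lemma 2(a), lowers the total share, and does not lower $\delta$. Thus Theorem 5 applies in each state. □

## 4 Concluding Remarks

The concavity of logit profit has three levels of generality. Concavity of each price in log shares holds in all log-concave models, and it yields Cournot equilibria for single-product firms. Concavity of total profit holds in all independent log-concave models while the purchase rate is at most $1/(2\kappa)$. Under Condition L, it yields a unique optimum and multi-product price equilibria. Concavity at all shares and all sensitivities singles out the logit model among i.i.d. log-concave models with at least three products.

We have not determined the best share bound that is valid for every number of products. With equal sensitivities it lies between $1/2$ and $7/8$, and we conjecture that it is $7/8$. We also leave open the best dependence on $\kappa$, the uniqueness of the equilibria in Theorems 6 and 7, and the comparison between monopoly and Cournot prices.

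## Appendix

### A.1 Proof of Lemma 1

These facts are standard; see Caplin and Nalebuff (1991) and Hofbauer and Sandholm (2002). Let $f$ be the density of $\varepsilon$. Then $D_i(z)=\int_{C_i}f(x+z)\,dx$, where $C_i$ is the convex cone $\{x:x_i\ge0,\ x_i\ge x_j\text{ for all }j\}$. Prékopa's theorem says that integrating out some variables of a log-concave function leaves a log-concave function. Hence $D_i$ is log-concave.

The density $f$ is locally Lipschitz, is unimodal on lines, and decays exponentially. Thus $\nabla f$ is integrable and $D$ is $C^1$. The convex function

$$G(z)=\mathbb E\max\{0,\ \max_i(\varepsilon_i-z_i)\}$$

has gradient $-D$, so $H=\nabla^2G$ is symmetric. Raising $z_j$ cannot reduce $D_i$ for $i\ne j$. Row $i$ of $H$ sums to $\partial q_0/\partial z_i$, which is positive because $f>0$. So $H$ and its principal submatrices are strictly diagonally dominant symmetric M-matrices. Such matrices are positive definite and have nonnegative inverses.

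Let $q_S>0$ have sum less than one. As a function of $z_S$, the expression $G(z)+q_S\cdot z_S$ is strictly convex. It is coercive because $G(z)\ge\max\{0,\max_{i\in S}(\mathbb E\varepsilon_i-z_i)\}$. Its minimizer is the unique solution of $D_S(z)=q_S$. The inverse function theorem completes the proof. □

### A.2 An Approximation Lemma

**Lemma 3.** *Let $\varepsilon$ be a log-concave random vector, possibly degenerate, and let $q\in\Delta$. Suppose that $G(z)+q\cdot z$ has a unique minimizer $z(q)$. Let $z^t(q)$ be the inverse demand for $\varepsilon+tZ$, where $Z$ is an independent standard normal vector. Then $z^t(q)\to z(q)$ as $t\downarrow0$. The uniqueness assumption holds whenever the $\varepsilon_i$ are independent with log-concave densities.*

*Proof.* The perturbed functions $G^t$ converge uniformly to $G$, and the objective is coercive. This gives convergence of the minimizers.

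For the last claim, suppose that $D(z)=D(z')=q$ with $z\ne z'$. We may assume that $S=\{i:z_i'<z_i\}$ is nonempty. When prices move from $z$ to $z'$, no buyer leaves $S$. Fix $i\in S$. Customers with $z_i'<\varepsilon_i<z_i$ and $\varepsilon_j<\min\{z_j,z'_j\}$ for all $j\ne i$ enter $S$.

Since $q\in\Delta$, each $z_j$ and $z'_j$ is interior to the support of $\varepsilon_j$. These customers therefore have positive probability, and the share of $S$ strictly increases. This is a contradiction. □

Adding $tZ$ preserves independence and log-concavity, and makes the density smooth and positive. By Lemma 3, concavity of $R$ passes from the smoothed models to their limit. Likewise, a strict violation of concavity in the limit persists for small $t$.

### A.3 Proof of Theorem 3

Normalize $b_1=b_2=1$. By Lemma 3, we may assume that the densities have been smoothed. Let a dot denote the derivative $q\cdot\nabla_q$, so that $\dot z=-m$ with $m=H^{-1}q$. From $\nabla R=z+\dot z$,

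$$\nabla^2R=-H^{-1}(2H-\dot H)H^{-1}.$$

We must show that $2H-\dot H\succeq0$ when $N:=1/q_0\le8$.

Write $w=K_{12}$ and $w_i=q_0\lambda_i(0)$. Then

$$y^\top Hy=w_1y_1^2+w_2y_2^2+w(y_1-y_2)^2 .$$

Let $g_i=-f_i'/f_i$, which is nondecreasing, and let $\gamma_i=-\partial\log w/\partial z_i$. The number $\eta_1$ is the mean of $g_1(z_1+x)$ over $x\ge0$ under the weight $\lambda_1\Pi$. The number $\gamma_1$ is its mean under the weight $\lambda_1\lambda_2\Pi$. Since $\lambda_2$ is nonincreasing, and symmetrically for product 2,

$$g_i(z_i)\le\gamma_i\le\eta_i .\tag{8}$$

Integrating the derivative of $f_1(z_1+x)f_2(z_2+x)$ gives

$$(\gamma_1+\gamma_2)w=w_1\lambda_2(0)=w_2\lambda_1(0).\tag{9}$$

Define

$$\nu=\gamma_1m_1+\gamma_2m_2-1,\qquad \sigma_1=1+\lambda_2(0)m_2-\gamma_1m_1,\qquad \sigma_2=1+\lambda_1(0)m_1-\gamma_2m_2 .$$

These quantities have three properties.

1. By the equality case of (3), $\nu+\sigma_1+\sigma_2=N$.
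2. By (8), $\gamma_1m_1\le\eta_1m_1=1+wm_2/q_1\le1+\lambda_2(0)m_2$. Hence $\sigma_1\ge0$, and likewise $\sigma_2\ge0$.
3. By (9), the equations $Hm=q$, and (8), $\sigma_iw_i-\nu w=H_{ii}-\gamma_iq_i\ge0$.

Next, $\dot w=(\nu+1)w$ and

$$\dot w_1=\big(g_1(z_1)m_1-\lambda_2(0)m_2\big)w_1\le(1-\sigma_1)w_1,$$

and similarly for $\dot w_2$. Therefore

$$y^\top(2H-\dot H)y\ge(1+\sigma_1)w_1y_1^2+(1+\sigma_2)w_2y_2^2-(\nu-1)w(y_1-y_2)^2.\tag{10}$$

If $\nu\le1$, the right side is nonnegative. Otherwise, property 3 gives $\sigma_i>0$ and $w_i\ge\nu w/\sigma_i$. By the Cauchy–Schwarz inequality, it then suffices that

$$(\nu-1)\Big(\frac{\sigma_1}{1+\sigma_1}+\frac{\sigma_2}{1+\sigma_2}\Big)\le\nu .$$

By property 1, this is equivalent to $(\nu-2)\sigma_1\sigma_2\le N$. That is immediate when $\nu\le2$. When $\nu>2$, the inequality of arithmetic and geometric means gives

$$(\nu-2)\sigma_1\sigma_2\le\frac{(N-2)^3}{27}=N+\frac{(N-8)(N+1)^2}{27}\le N .$$

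This proves concavity.

For sharpness, let $\varepsilon_1$ and $\varepsilon_2$ be exponential with rates $\theta$ and $1-\theta$. Choose $z_i>0$ so that $\lambda_i(0)=1/2$. Demand is smooth near this point, and

$$N=\Big(1+\frac1{2\theta}\Big)\Big(1+\frac1{2(1-\theta)}\Big)=1+\frac{3}{4\theta(1-\theta)},$$

which takes every value in $[4,\infty)$.

Each $g_i$ is constant, so (8), property 3 and (10) hold with equality. By (9), $w_i=2w$. Hence $\sigma_i=\nu/2$ and $N=2\nu$. At $y=(1,-1)$, the form (10) equals $(8-N)w$, which is negative for $N>8$. Concavity thus fails at total shares arbitrarily close to $7/8$ from above. Lemma 3 transfers the failure to positive densities. □

### A.4 Proof of Proposition 1

Let $X$ and $Y$ be independent centered normal variables with variances 1 and 4. Set $\varepsilon=(X+Y,\,X-Y,\,X)$. Let $T(x)=\Pr(X>x)$, and let $\psi>0$ be the density of $|Y|$ at zero. At prices $(p,p,p-t)$ with $t\ge0$, we have $q_1=q_2$ and

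$$Q:=\sum_iq_i=\mathbb E\,T\big(p-\max\{|Y|,t\}\big),\qquad q_3=\Pr(|Y|<t)\,T(p-t),\qquad R=pQ-tq_3 .$$

Hold $Q$ at its value for $(p,t)=(p_0,0)$ by adjusting $p=p(t)$. The share vector then moves along a straight line. Let $h_X$ and $h$ be the hazard rates of $X$ and $X+|Y|$ at $p_0$. Taylor expansion gives

$$p(t)=p_0+\frac{\psi T(p_0)h_X}{2hQ}t^2+O(t^3),\qquad q_3=\psi T(p_0)t+O(t^2),$$

and therefore

$$R=p_0Q+\psi T(p_0)\Big(\frac{h_X}{2h}-1\Big)t^2+O(t^3).$$

In the right tail, the density of $X+|Y|$ is asymptotic to twice the normal density with variance 5. Hence $h_X/h\to5$ and $Q\to0$ as $p_0\to\infty$. For large $p_0$, we have $Q<s$, and $R-p_0Q$ is asymptotic to a positive multiple of $q_3^2$ as $q_3\downarrow0$. So some three points with $t>0$ violate concavity.

At each of these points, every product's choice region in the $(X,Y)$-plane shares an edge of positive length with the no-purchase region. Thus $H$ has positive row sums and is positive definite, and the minimizer in Lemma 3 is unique. The violation persists for $\varepsilon+rZ$ with small $r>0$, which is a nonsingular probit model. □

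### A.5 Proof of Lemma 2

Let $g_i$ be the right derivative of $-\log f_i$, which is nondecreasing. Differentiating $q_i$ shows that $\eta_i$ is the mean of $g_i(v)$ under the weight

$$f_i(v)\,\mathbf 1\{v>z_i\}\prod_{j\ne i}F_j(v-z_i+z_j).\tag{11}$$

Multiplying a weight by a nondecreasing function does not lower the mean of $g_i$.

(a) Withdrawing product $j$ deletes a nondecreasing factor from (11), so it does not raise $\eta_i$. With all other products withdrawn, the mean is $h_i(z_i)$. For the upper bound, (2) and $K_{ij}\le\lambda_i(0)q_j$ give $H_{ii}\le\lambda_i(0)$. Also, $q_i\ge q_0(1-F_i(z_i))/F_i(z_i)$. Dividing gives the claim.

(b) Suppose that the conclusion fails, and choose $i$ to maximize $\underline z_i-z_i>0$. Then $z_i-z_j\le\underline z_i-\underline z_j$ for every $j$. By log-concavity of the $F_j$, the weight (11) at $\underline z$ is the weight at $z$ times a nondecreasing function. Hence $\eta_i(p)\le\eta_i(\underline p)$, and

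$$1\le b_i(p_i-c_i)\eta_i(p)<b_i(\underline p_i-c_i)\eta_i(\underline p)\le1,$$

which is a contradiction.

(c) Stationarity means that $H_S(p_S-c_S)=(\beta_jq_j)_{j\in S}$. Hence $0<p_i-c_i\le\beta_{\max}m_i$, where $m=H_S^{-1}q_S$. The off-diagonal entries of $H_S$ are nonpositive, so $H_{ii}(p_i-c_i)\ge\beta_iq_i$. This is the lower bound.

Inequality (4) holds at every price vector. It gives $H_{ii}m_i\le d_im_i\le q_i(1+Q/q_0)\le q_i/q_0$, and the upper bound follows. □

### A.6 Proof of Corollary 1

Normalize all $b_i=1$. By Lemma 2(a) and (c), $(p_i-c_i)h_i(p_i)\le5/4$. Define $\underline p_i>c_i$ by $(\underline p_i-c_i)h_i(\underline p_i)=1/2$. If $\underline p_i<p_i$, then

$$\log\frac{1-F_i(\underline p_i)}{1-F_i(p_i)}\le h_i(p_i)(p_i-\underline p_i)\le\frac54-\frac12=\frac34 .$$

If $\underline p_i\ge p_i$, the logarithm is nonpositive. Moreover, $\sum_i(1-F_i(p_i))\le-\log q_0(p)\le\log(5/4)$. The total share at $\underline p$ is therefore at most $e^{3/4}\log(5/4)<1/2$.

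Lemma 2(a) now gives $\eta_i(\underline p)\le2h_i(\underline p_i)$, so $\underline p$ is a floor and Condition L holds. Theorems 5 and 7 give the remaining claims. □
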